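\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Power Lower Bounds for the Central Moments of the Last Passage Time in a Thin Rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For directed last passage site percolation on an $n\times\lfloor n^{\alpha}\rfloor$
grid, $0<\alpha<1/3$, with bounded, non-negative and non-degenerate
i.i.d.~weights, Houdr\'e and Xu showed that the $r$-th central moment of the last
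passage time, $1\le r<+\infty$, is at least of order $n^{r(1-\alpha)/2}$. We derive
this from a union bound and one application of the Cauchy--Schwarz inequality. The
proof covers all $0<\alpha<1$ and all integrable non-degenerate i.i.d.~weights.
\end{abstract}

\section{Introduction and statements of results}

For general weights, lower bounds on the fluctuations of planar passage times are
far from the conjectured order $n^{1/3}$; see \cite{ADH} for a survey. Thin domains
are more tractable. For directed last passage percolation on an
$n\times\lfloor n^{\alpha}\rfloor$ grid, with $0<\alpha<1/3$ and bounded,
non-negative, non-degenerate weights, Houdr\'e and Xu \cite[Theorem 1.1]{HX} bounded
the $r$-th central moment of the passage time from below by a multiple of
$n^{r(1-\alpha)/2}$, for every $r\ge1$. They turn low weights into high ones, one at
a time, and show that the passage time grows steadily along this process. Their
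argument uses the entropy method, the asymptotics of the shape function near the
axis, a martingale inequality, and the de Moivre--Laplace and Berry--Esseen theorems.
For bounded weights and $\alpha<3/7$, a larger lower bound follows from the
Tracy--Widom limit theorem of Bodineau and Martin \cite{BM}, which rests on strong
approximation by Brownian motion and on random matrix theory.

Several other methods have been developed for related models. Martingale arguments
bound the variance of first passage times from below, in the plane \cite{NP} and in
thin cylinders \cite{CD}, but a variance bound does not control the first absolute
moment. For first passage percolation in cylinders of width $n^{\alpha}$, Damron,
Hanson, Houdr\'e and Xu \cite[Theorem 2]{DHHX} obtained fluctuations of order at least
$n^{(1-\alpha)/2}$, by truncating the passage time and conditioning on the number of
high weights. The coupling method of Chatterjee \cite{C}, as extended by Bates and
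Chatterjee \cite{BC}, seems to be the shortest earlier route to bounds of this kind.
Once geodesics are known to contain many weights that can be improved, it perturbs
the whole environment, bounds a total variation distance through the Hellinger
affinity, and shows that enough of the perturbation falls on a geodesic. Closest to
our key estimate are the small ball bounds of Dembin and Elboim
\cite[Propositions 2.2 and 2.6]{DE}, which build on \cite{E} and use a Mermin--Wagner
type inequality. For the first passage time across an $n\times k$ rectangle, they are
of order $\sqrt{k/n}$ for integrable absolutely continuous weights, with an extra
logarithmic factor for two-valued weights.

The purpose of this note is to give a short, self-contained proof of the theorem of
Houdr\'e and Xu. It needs no process of environments, no change of measure and no
limit theorem. From \cite{HX} we keep the division of the weights into $hi$ and $lo$
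modes, and the idea of comparing the passage time with the number of $hi$-mode
weights. We make the comparison through a single covariance, between that number and
the \emph{indicator} that the passage time exceeds a given level. This is the
classical argument by which a monotone Boolean function of $d$ bits has total
influence at most $\sqrt{d}$; see \cite[Chapter 2]{OD}. The link between the
influences of such an indicator and small ball probabilities appears in
\cite{AR,DE}, where small ball estimates are used to bound influences. We use it in
the opposite direction.

Let us now describe the model. Fix $0<\alpha<1$, and write
$k=\lfloor n^{\alpha}\rfloor$ and $V=\{1,\dots,n\}\times\{1,\dots,k\}$. The vertices
$v\in V$ carry independent copies $w(v)$ of a real random variable $w$, which is
non-degenerate, i.e., not almost surely constant. Let $\Pi$ be the set of paths from
$(1,1)$ to $(n,k)$ with steps $(1,0)$ and $(0,1)$. The last passage time is
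\[
L_{n}=\max_{\pi\in\Pi}\sum_{v\in\pi}w(v),
\]
and a path attaining the maximum is a \textit{geodesic}.

\begin{thm}\label{thm:main}
Let $0<\alpha<1$, and let $w$ be integrable and non-degenerate. There is $c>0$,
depending only on $\alpha$ and on the law of $w$, such that for all $n\ge1$ and all
$1\le r<+\infty$,
\[
\M_{r}(L_{n}):=\E\lvert L_{n}-\E L_{n}\rvert^{r}\ge c^{r}\,n^{\frac{r(1-\alpha)}{2}}.
\]
\end{thm}

The left side is allowed to be infinite. Bounded non-negative weights and
$\alpha<1/3$ give the theorem of \cite{HX}.

Section \ref{sec:prelim} shows that, with high probability, every path has linearly
many $lo$-mode vertices, and deduces that $L_{n}$ is unlikely to lie in any given
short interval. Section \ref{sec:proof} obtains the theorem by adding up such
intervals. Section \ref{sec:remarks} comments on the scope of the argument.

\section{Preliminaries}\label{sec:prelim}

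As $w$ is non-degenerate, we can fix $m\in\mathbb{R}$ and $\delta>0$ with
\[
p:=\PP(w\ge m+\delta)>0\qquad\text{and}\qquad q:=\PP(w\le m)>0.
\]
A vertex $v$ is in $lo$ mode if $w(v)\le m$, and in $hi$ mode otherwise.

\subsection{Linearly Many $lo$-Mode Vertices}

Let $G$ be the event that every path in $\Pi$ has at least $qn/4$ vertices in $lo$
mode.

\begin{lem}\label{lem:lo}
$\PP(G^{c})\le n^{k}e^{-qn/4}$.
\end{lem}

\begin{proof}
The number $K$ of $lo$-mode vertices on a fixed path satisfies
$\E\,2^{-K}=(1-q/2)^{n+k-1}\le e^{-qn/2}$. By Markov's inequality,
\[
\PP(K<qn/4)\le2^{qn/4}e^{-qn/2}\le e^{-qn/4}.
\]
A path is determined by the columns of its $k-1$ vertical steps, so there are at most
$n^{k}$ paths, and a union bound concludes.
\end{proof}

\subsection{A Small Ball Estimate}

If $L_{n}$ is just below a level $x$, then raising any one $lo$-mode weight of a
geodesic by $\delta$ takes it above $x$. A monotone event cannot often have that many
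pivotal vertices, and the next lemma quantifies this.

\begin{lem}\label{lem:ball}
For every $x\in\mathbb{R}$, the event $A=G\cap\{x-\delta<L_{n}\le x\}$ satisfies
\[
\PP(A)\le\frac{2}{pq}\sqrt{\frac{k}{n}}.
\]
\end{lem}

\begin{proof}
Let $w'$ be one more copy of $w$, independent of all the weights. Let
$f=\one(L_{n}>x)$, and let $f_{v}$ be the same indicator computed with $w(v)$ replaced
by $w'$. Set $\xi_{v}=\one(w(v)>m)$, $\xi'=\one(w'>m)$, and
\[
D=\sum_{v\in V}(f_{v}-f)(\xi'-\xi_{v}).
\]

Both $f$ and $\xi_{v}$ are non-decreasing in $w(v)$, so every term of $D$ is
non-negative. Suppose that $A$ occurs and that $w'\ge m+\delta$, and take any
geodesic. If $v$ is one of its $lo$-mode vertices, replacing $w(v)$ by $w'$ brings the
weight of this path to at least $L_{n}+\delta>x$, so the term indexed by $v$ equals
$1$. There are at least $qn/4$ such vertices. Since $w'$ is independent of $A$,
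\begin{equation}\label{eq:lower}
\E D\ge\frac{qn}{4}\,p\,\PP(A).
\end{equation}

On the other hand, $(f_{v},\xi')$ has the same law as $(f,\xi_{v})$, while $f_{v}$ is
independent of $\xi_{v}$ and $f$ is independent of $\xi'$. Expanding the product, the
term indexed by $v$ therefore has mean $2\Cov(f,\xi_{v})$. The number
$N=\sum_{v}\xi_{v}$ of $hi$-mode vertices is binomial with $nk$ trials, so
$\Var N\le nk/4$. Also $\Var f\le1/4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:upper}
\E D=2\Cov(f,N)\le\frac{\sqrt{nk}}{2}.
\end{equation}
Comparing (\ref{eq:lower}) with (\ref{eq:upper}) proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Jensen's inequality gives $\M_{r}(L_{n})\ge\M_{1}(L_{n})^{r}$, so it is enough to treat
$r=1$. Let $j=\lfloor(pq/16)\sqrt{n/k}\rfloor$. Since $k\le n^{\alpha}$ and $\alpha<1$,
for all large $n$,
\[
j\ge\frac{pq}{32}\,n^{\frac{1-\alpha}{2}}\qquad\text{and}\qquad n^{k}e^{-qn/4}\le\frac14.
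\]
The interval $(\E L_{n}-j\delta,\,\E L_{n}+j\delta]$ is the union of $2j$ intervals of
the form $(x-\delta,x]$. For these $n$, Lemmas \ref{lem:lo} and \ref{lem:ball} thus give
\[
\PP\bigl(\lvert L_{n}-\E L_{n}\rvert<j\delta\bigr)
\le\PP(G^{c})+2j\cdot\frac{2}{pq}\sqrt{\frac{k}{n}}\le\frac12,
\]
and hence
\[
\M_{1}(L_{n})\ge\frac{j\delta}{2}\ge\frac{\delta pq}{64}\,n^{\frac{1-\alpha}{2}}.
\]

For each of the finitely many remaining $n$, we have $\M_{1}(L_{n})>0$. Indeed, with
positive probability all the weights are at most $m$, and with positive probability
they are all at least $m+\delta$, so $L_{n}$ is not almost surely constant. Decreasing
the constant covers these $n$ as well. \qed

\section{Conclusions and Remarks}\label{sec:remarks}

Integrability served only to define $\E L_{n}$, and Section \ref{sec:prelim} used no
relation between $k$ and $n$. For any non-degenerate i.i.d.~weights on any $n\times k$
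grid, the two lemmas show that the last passage time $L$ satisfies
\[
\sup_{x\in\mathbb{R}}\PP(x<L\le x+t)\le
\frac{2\lceil t/\delta\rceil}{pq}\sqrt{\frac{k}{n}}+n^{k}e^{-qn/4},\qquad t>0.
\]
In particular, for $0<\alpha<1$, the probability that $L_{n}$ lies in a deterministic
interval of length $o(n^{(1-\alpha)/2})$ tends to $0$. Moreover, the weights may have
either sign. Replacing $w$ by $-w$ therefore gives this estimate, and Theorem
\ref{thm:main}, for directed first passage site percolation under the same
assumptions.

The argument does not improve the exponent of \cite{HX}, and it gives no diverging
bound on the square grid. The fluctuations of $L_{n}$ are of order $n^{1/2-\alpha/6}$
for bounded weights and $\alpha<3/7$ \cite{BM}, which exceeds $n^{(1-\alpha)/2}$. One
expects a loss in (\ref{eq:upper}), since $N$ counts all $nk$ vertices equally,
including those that a geodesic is unlikely to visit.

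\end{document}
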